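\documentclass[DIV=12,abstract=true]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,enumitem,mathtools}
\setkomafont{disposition}{\normalcolor\bfseries\rmfamily}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ll}{\mathrm{L}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\Hh}{\mathrm{H}}
\newcommand{\Ww}{\mathrm{W}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rad}{\mathrm{rad}}
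\newcommand{\Mq}{(\mathrm{M}_q)}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\AtBeginDocument{\renewcommand{\Re}{\operatorname{Re}}}

\title{On $\mathbf{L}^{\boldsymbol p}$-admissibility at the critical exponent\\ for parabolic control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
For exponentially stable analytic semigroups, Preu{\ss}ler and Schwenninger characterized $\Ll^p$-admissibility for all $p$ above a threshold in terms of extrapolation spaces. We characterize admissibility for each single $p\in(1,\infty)$, and for inputs in Lorentz spaces, under a multiplier condition that follows from a bounded $\Hh^\infty$-calculus of angle less than $\pi/2$. The state and input spaces are arbitrary Banach spaces, and the criterion depends on the generator only through the couple $(X,X_{-1})$. On Hilbert state spaces, the multiplier condition is necessary for the criterion to hold for all input spaces. Some such hypothesis is unavoidable: we construct an input element that is admissible for an analytic semigroup generator $A$ on a Hilbert space, but for none of the generators $\e^{\I\varphi}A$ with $0<\abs{\varphi}<\pi/2$. As an application, we settle the critical case for a class of parabolic boundary control problems of arbitrary order on $\Ll^r(\Omega)$.
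\end{abstract}

\begin{description}[font=\rmfamily\bfseries]
\item[Keywords:] admissible operator, analytic semigroup, interpolation, Weiss conjecture.
\item[Mathematics Subject Classification (2020):] 93C25, 93B28, 47D06, 47A60, 46B70.
\end{description}

\section{Introduction}

\subsection{Control systems and admissibility}

Let $X$ and $U$ be complex Banach spaces. We study the system
\[
 \dot x(t)=Ax(t)+Bu(t),\qquad t>0,
\]
where $A$ generates a $\mathrm C_0$-semigroup $T$ on $X$. \emph{Throughout, $T$ is assumed to be exponentially stable.} The extrapolation space $X_{-1}$ is the completion of $X$ for the norm $\norm{A^{-1}x}_X$, and $B\in\LL(U,X_{-1})$. The extensions to $X_{-1}$ of $A$, $T(t)$ and $R(\lambda,A)=(\lambda-A)^{-1}$ are denoted by the same symbols. We always let
\[
 1<p<\infty,\qquad 1\le q<\infty,\qquad \theta\coloneqq \frac1{p'}=1-\frac1p .
\]
For a strongly measurable $u\colon(0,\infty)\to U$, let $u^*$ be the decreasing rearrangement of $\norm{u(\cdot)}_U$. The Lorentz space $\Ll^{p,q}$ is defined by
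\[
 \norm{u}_{p,q}\coloneqq\Bigl(\int_0^\infty \bigl(s^{1/p}u^*(s)\bigr)^q\,\frac{\mathrm ds}{s}\Bigr)^{1/q}<\infty .
\]
Thus $\Ll^{p,p}=\Ll^p$. By Hardy's inequality, replacing $u^*$ with $u^{**}(s)=s^{-1}\int_0^su^*$ gives an equivalent expression.

\begin{definition}
The operator $B$ is \emph{$\Ll^{p,q}$-admissible} for $A$ if
\[
 \Phi u\coloneqq\int_0^\infty T(s)Bu(s)\dd s,
\]
a Bochner integral in $X_{-1}$, defines a bounded map from $\Ll^{p,q}((0,\infty),U)$ to $X$. The norm of this map is the \emph{admissibility constant}.
\end{definition}

For $q=p$ this is $\Ll^p$-admissibility in the sense of Weiss \cite{W89}. By exponential stability it suffices to consider inputs supported in $(0,1)$. Our results therefore also describe finite-time admissibility for unstable semigroups, after a shift of the generator. If $U=\C$, we identify $B$ with an \emph{input element} $b\in X_{-1}$.

\subsection{Control through the boundary}\label{sec:bcs}

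A \emph{boundary control system} $\dot x=\mathfrak Ax$, $\mathfrak Bx=u$ consists of a closed operator $\mathfrak A$ on $X$ and an operator $\mathfrak B\in\LL(\DD(\mathfrak A),U)$ with a right inverse $E\in\LL(U,\DD(\mathfrak A))$, such that $A=\mathfrak A|_{\ker\mathfrak B}$ is a generator as above. Its control operator is $B=(\mathfrak A-A)E$, see \cite[Chapter~10]{TW}. Since $x-E\mathfrak Bx\in\DD(A)$, we have
\begin{equation}\label{eq:bcs}
 \mathfrak Ax=Ax+B\mathfrak Bx,\qquad x\in\DD(\mathfrak A).
\end{equation}

\subsection{Known criteria for analytic semigroups}

Let $T$ be analytic, and let $X_{-\alpha}$ be the completion of $X$ for the norm $\norm{(-A)^{-\alpha}x}_X$. Preu{\ss}ler and Schwenninger \cite[Theorem~2.5]{PS} proved that, for $\beta\in(0,1)$,
\begin{equation}\label{eq:PS}
 B\text{ is $\Ll^p$-admissible for all }p>\tfrac1{1-\beta}
 \iff B\in\LL(U,X_{-\alpha})\text{ for all }\alpha>\beta ;
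\end{equation}
see \cite{MBFH} for related results. They also showed that the equivalence fails at the endpoint \cite[Proposition~2.6]{PS}. They single out the critical exponent as a difficult problem when $p>2$ and $\dim U=\infty$, even for self-adjoint $A$.

The main tool for a fixed exponent goes back to the conjectures of Weiss \cite{W91}. The generator $A$ has the \emph{$p$-Weiss property} if, for every Banach space $U$ and every $B\in\LL(U,X_{-1})$, the necessary condition
\begin{equation}\label{eq:weiss}
 \sup_{\Re\lambda>0}(\Re\lambda)^{1/p}\norm{R(\lambda,A)B}_{\LL(U,X)}<\infty
\end{equation}
implies $\Ll^p$-admissibility. For analytic semigroups this property was characterized by Le~Merdy \cite{LeM} for $p=2$, and by Haak and Kunstmann \cite{HK07} for general $p$; see also \cite{BDE}. It restricts $p$ considerably. For the heat equation on $\Ll^r(\Omega)$, for instance, this approach requires $p\le\min\{2,r\}$ \cite[Section~2]{HK07}. Without any such property, Haak \cite{Haak} showed that the Weiss condition for observation operators is equivalent to $\Ll^{2,\infty}$-admissibility.

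Beyond this range, Jacob, Partington and Pott \cite{JPP} obtained exact criteria for diagonal analytic semigroups on sequence spaces with scalar inputs. On general Banach spaces, randomized resolvent conditions are known to characterize two different properties: admissibility with respect to Gaussian norms \cite{HK06}, and the existence of invariant measures for stochastic equations \cite{AHN}. The latter paper uses dyadic sums of resolvents, as we do. For recent work on bounded inputs, which are not treated here, we refer to \cite{APS,PS26}.

\subsection{Aims}

We replace \eqref{eq:PS} by a statement without loss in the exponent. Let $T$ be analytic and satisfy the multiplier condition $\Mq$ of Definition~\ref{def:M}. Theorem~\ref{thm:main} shows that $B$ is $\Ll^{p,q}$-admissible if and only if there are bounded operators $B_n\colon U\to X$ and a constant $K$ such that
\begin{equation}\label{eq:K}
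 \norm[\Big]{\sum_{n\ge0}2^{-n/p'}B_nu_n}_X+
 \norm[\Big]{\sum_{n\ge0}2^{n/p}(B-B_n)u_n}_{X_{-1}}
 \le K\norm{(u_n)}_{\ell^q(U)}
\end{equation}
for all finitely supported sequences $(u_n)$ in $U$. Condition $(\mathrm M_1)$ always holds, and this case gives back \eqref{eq:PS}. A bounded $\Hh^\infty$-calculus of angle less than $\pi/2$ implies $\Mq$ for every $q$. For such generators, $\Ll^p$-admissibility is thus characterized for all $p\in(1,\infty)$ and all Banach spaces $X$ and $U$.

We complement this result as follows, still for exponentially stable analytic semigroups.
\begin{enumerate}[label=(\roman*)]
\item For boundary control systems, \eqref{eq:K} is a condition on right inverses of the trace operator (Corollary~\ref{cor:bcs}). In Section~\ref{sec:pde} we use the criterion to decide the critical case for differential trace operators on smooth domains.
\item If $X$ is a Hilbert space, then $\Mq$ is necessary for the criterion to hold for all $U$ and $B$ (Proposition~\ref{prop:necessary}).
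\item In the full generality of \eqref{eq:PS}, the spaces $X_\alpha$ do not determine $\Ll^p$-admissibility, since an arbitrarily small rotation of the generator can destroy it (Theorem~\ref{thm:counter}). Admissibility for an open interval of rotations does have an exact resolvent characterization, without $\Mq$ (Theorem~\ref{thm:sector}).
\item A condition on the range of $B$ alone characterizes $\Ll^p$-admissibility for all $U$ if and only if $A$ has the $p$-Weiss property (Theorem~\ref{thm:range}). This includes a converse to \cite[Theorem~5.2]{PS}.
\end{enumerate}

\section{Interpolation and admissibility for a fixed exponent}

We write $a\lesssim b$ if $a\le Cb$ with a constant that depends only on the fixed data, and $a\simeq b$ if also $b\lesssim a$. The open sector $\{z\ne0:\abs{\arg z}<\omega\}$ is denoted by $S_\omega$. The symbols $\eps_t$ and $\eps_n$ stand for independent uniformly distributed signs.

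\subsection{Lacunary sums and a multiplier condition}

A finite set $F\subset(0,\infty)$ is called \emph{lacunary} if $t\ge2s$ for all $s<t$ in $F$. For an arbitrary function $G\colon(0,\infty)\to\LL(U,X)$ we put
\[
 [G]_q\coloneqq\sup\norm[\Big]{\sum_{t\in F}G(t)u_t}_X,\qquad
 [G]_q^{\rad}\coloneqq\sup\E\norm[\Big]{\sum_{t\in F}\eps_tG(t)u_t}_X .
\]
The suprema run over all lacunary $F$ and all $u_t\in U$ with $\sum_t\norm{u_t}^q\le1$. Both quantities are invariant under the dilations $G\mapsto G(\sigma\,\cdot)$, $\sigma>0$. Moreover,
\[
 \sup_{t>0}\norm{G(t)}\le[G]^{\rad}_q\le[G]_q,
\]
with equalities for $q=1$. If $G$ is bounded and continuous and $w\in\Ll^1(0,\infty)$, dilation invariance and the triangle inequality give
\begin{equation}\label{eq:mix}
 \Bigl[\int_0^\infty w(\sigma)G(\sigma\,\cdot)\dd\sigma\Bigr]_q\le\norm{w}_{\Ll^1}[G]_q .
\end{equation}

\begin{definition}[multiplier condition]\label{def:M}
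Let $T$ be analytic and set $Q(t)\coloneqq tAT(t)$. We say that $A$ satisfies $\Mq$ if there is a constant $M$ such that
\[
 [QG]_q\le M[G]_q\qquad\text{for all }G\colon(0,\infty)\to X=\LL(\C,X),
\]
where $(QG)(t)=Q(t)G(t)$.
\end{definition}

The same inequality then holds for $\LL(U,X)$-valued $G$. Indeed, given $F$ and non-zero vectors $u_t$, apply it to the function equal to $G(t)u_t/\norm{u_t}$ on $F$ and to zero elsewhere.

\begin{lemma}\label{lem:M}
Let $T$ be analytic. Then $\Mq$ holds in each of the following cases.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $q=1$.
\item $-A$ has a bounded $\Hh^\infty(S_\omega)$-calculus for some $\omega<\pi/2$. In this case $[QG]_q\le M[G]_q^{\rad}$ for all $\LL(U,X)$-valued $G$.
\item $q>1$ and $A$ has the $q$-Weiss property. In this case, for lacunary $F$ and $x_t\in X$,
\begin{equation}\label{eq:upper}
 \norm[\Big]{\sum_{t\in F}Q(t)x_t}\le M\Bigl(\sum_{t\in F}\norm{x_t}^q\Bigr)^{1/q}.
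\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Case (i) is the uniform boundedness of $Q(t)$.

For (ii) we use the unconditionality argument of Kalton and Weis \cite{KW}. The sums $\sum_{t\in F}\abs{tz\e^{-tz}}$ are bounded uniformly in $z\in S_\omega$ and lacunary $F$. Hence $\norm{\sum_{t\in F}\eps_tQ(t)}\le M$ for all choices of signs, and
\[
 \norm[\Big]{\sum_{t\in F}Q(t)x_t}
 =\norm[\Big]{\E\Bigl(\sum_{t\in F}\eps_tQ(t)\Bigr)\Bigl(\sum_{s\in F}\eps_sx_s\Bigr)}
 \le M\,\E\norm[\Big]{\sum_{s\in F}\eps_sx_s}.
\]
Now take $x_t=G(t)u_t$.

In case (iii), the operator $B=(-A)^{1/q'}\in\LL(X,X_{-1})$ satisfies \eqref{eq:weiss} with exponent $q$ by the moment inequality. It is therefore $\Ll^q$-admissible. The intervals $(t/4,t/2)$, $t\in F$, are disjoint. Let $u(s)=4(-A)^{1/q}T(t-s)x_t$ on $(t/4,t/2)$ and $u=0$ elsewhere. Then $\norm{u}_{\Ll^q}^q\lesssim\sum_t\norm{x_t}^q$ and $\Phi u=-\sum_tQ(t)x_t$. This proves \eqref{eq:upper}, and so $[QG]_q\le M\sup_t\norm{G(t)}\le M[G]_q$.
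\end{proof}

\subsection{The characterization}

We begin with one necessary and one sufficient condition. Neither uses $\Mq$.

\begin{lemma}\label{lem:nec}
If $B$ is $\Ll^{p,q}$-admissible and $\Re\zeta>0$, then $[t\mapsto t^{-1/p}R(\zeta/t,A)B]_q<\infty$. Here $T$ need not be analytic.
\end{lemma}

\begin{proof}
Fix $c>0$. For lacunary $F$ and $a_t\ge0$, the function $f(s)=\sum_{t\in F}a_tt^{-1/p}\e^{-cs/t}$ is decreasing. Thus $s^{1/p}f^*(s)=\sum_ta_tg(s/t)$, where $g(\tau)=\tau^{1/p}\e^{-c\tau}$. The sums $\sum_{t\in F}g(s/t)$ are bounded uniformly in $s$ and $F$, so H\"older's inequality yields
\begin{equation}\label{eq:test}
 \norm f_{p,q}^q\lesssim\int_0^\infty\sum_{t\in F}a_t^q\,g(s/t)\,\frac{\mathrm ds}s\lesssim\sum_{t\in F}a_t^q .
\end{equation}
Consequently, $u(s)=\sum_tt^{-1/p}\e^{-\zeta s/t}u_t$ satisfies $\norm u_{p,q}^q\lesssim\sum_t\norm{u_t}^q$. The claim follows from $\Phi u=\sum_tt^{-1/p}R(\zeta/t,A)Bu_t$.
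\end{proof}

\begin{lemma}\label{lem:suf}
If $T$ is analytic and $K\coloneqq[t\mapsto t^{\theta}T(t)B]_q<\infty$, then $B$ is $\Ll^{p,q}$-admissible.
\end{lemma}

\begin{proof}
Let $u\in\Ll^{p,q}$. For $n\in\Z$ set $I_n=(2^n,2^{n+1}]$ and $\mu_n=\int_{I_n}t^{-\theta}\norm{u(t)}\dd t$. Then $\mu_n\le2^{n/p}u^{**}(2^n)$. Since $u^{**}$ decreases, $\norm{(\mu_n)}_{\ell^q}\lesssim\norm u_{p,q}$.

Let $S$ be a finite set of integers of the same parity, with $\mu_n>0$ for $n\in S$. Choose independent random points $t_n\in I_n$ with densities $t^{-\theta}\norm{u(t)}/\mu_n$. Every realization of $\{t_n:n\in S\}$ is lacunary, whence
\[
 \norm[\Big]{\sum_{n\in S}\int_{I_n}T(t)Bu(t)\dd t}_X
 =\norm[\Big]{\E\sum_{n\in S}t_n^\theta T(t_n)B\,\frac{\mu_nu(t_n)}{\norm{u(t_n)}}}_X
 \le K\Bigl(\sum_{n\in S}\mu_n^q\Bigr)^{1/q}.
\]
So the series $\Phi u=\sum_{n\in\Z}\int_{I_n}T(t)Bu(t)\dd t$ converges in $X$, and $\norm{\Phi u}_X\le2K\norm{(\mu_n)}_{\ell^q}$.
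\end{proof}

The multiplier condition closes the gap between the two lemmas.

\begin{theorem}\label{thm:main}
Let $A$ generate an exponentially stable analytic semigroup on a Banach space $X$. Let $1<p<\infty$ and $1\le q<\infty$, and assume $\Mq$. For every Banach space $U$ and every $B\in\LL(U,X_{-1})$, the following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $B$ is $\Ll^{p,q}$-admissible.
\item There are $B_n\in\LL(U,X)$, $n\ge0$, and $K>0$ such that \eqref{eq:K} holds for all finitely supported sequences $(u_n)$ in $U$.
\item There is $K>0$ such that, for all finitely supported sequences $(u_n)$ in $U$,
\[
 \norm[\Big]{\sum_{n\ge0}2^{n/p}R(2^n,A)Bu_n}_X\le K\norm{(u_n)}_{\ell^q(U)} .
\]
\item $[t\mapsto t^{1/p'}T(t)B]_q<\infty$.
\end{enumerate}
If $-A$ has a bounded $\Hh^\infty$-calculus of angle less than $\pi/2$, then $\Mq$ is automatic, and each norm $\norm{\sum_ny_n}$ on the left-hand sides in \textup{(b)} and \textup{(c)} may be replaced by $\E\norm{\sum_n\eps_ny_n}$.
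\end{theorem}

\begin{proof}
Lemma~\ref{lem:suf} gives (d)$\Rightarrow$(a). Lemma~\ref{lem:nec}, with $\zeta=1$ and $t=2^{-n}$, gives (a)$\Rightarrow$(c).

For (c)$\Rightarrow$(b), take $B_n=2^nR(2^n,A)B$. Then $A^{-1}(B-B_n)=-R(2^n,A)B$, so both terms on the left of \eqref{eq:K} equal the left-hand side in (c).

It remains to prove (b)$\Rightarrow$(d). Put $B(t)=B_n$ for $2^{-n-1}<t\le2^{-n}$, $n\ge0$, and $B(t)=0$ for $t>1$. Define $\LL(U,X)$-valued functions by
\[
 G_0(t)=t^\theta B(t),\qquad G_1(t)=t^{-1/p}A^{-1}(B-B(t)).
\]
A lacunary set $F$ meets each interval $(2^{-n-1},2^{-n}]$ at most once, and $\sum_{t\in F,\,t>1}t^{-1/p}\lesssim1$. Hence \eqref{eq:K} shows that $[G_0]_q$ and $[G_1]_q$ are finite. Since $t^2A^2T(t)=4Q(t/2)^2$, the continuous function $H(t)\coloneqq t^\theta Q(t)B$ satisfies
\[
 H(t)=Q(t)G_0(t)+4Q(t/2)^2G_1(t).
\]
By $\Mq$ and dilation invariance,
\begin{equation}\label{eq:H}
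 [H]_q\le M[G_0]_q+4M^2[G_1]_q<\infty .
\end{equation}
Finally, exponential stability gives
\[
 t^\theta T(t)B=-t^\theta\int_t^\infty AT(s)B\dd s=-\int_1^\infty\sigma^{-1-\theta}H(\sigma t)\dd\sigma ,
\]
and (d) follows from \eqref{eq:mix}.

For the last assertion, note that (b) and (c) imply their averaged versions. The averaged (c) implies the averaged (b), with the same choice of $B_n$ as above. The averaged (b) shows that $[G_0]_q^{\rad}$ and $[G_1]_q^{\rad}$ are finite. By Lemma~\ref{lem:M}(ii), these quantities may be used on the right of \eqref{eq:H}, which again gives (d).
\end{proof}

\begin{remark}
We relate the theorem to earlier results.
\begin{enumerate}
\item For $q=1$, condition (c) says that $B$ maps boundedly into the Favard space $F_{-1/p'}$. This case is the counterpart for control operators of \cite[Theorem~2.3]{Haak}. It implies \eqref{eq:PS}, because $X_{-\theta}\hookrightarrow F_{-\theta}\hookrightarrow X_{-\alpha}$ for $\alpha>\theta$ \cite[Section~II.5]{EN}, and $\Ll^{s}(0,1)\hookrightarrow\Ll^{p,1}(0,1)\hookrightarrow\Ll^p(0,1)$ for $s>p$.
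\item For $U=\C$, condition (b) asks that two sequences be weakly $q'$-summable, in $X$ and $X_{-1}$ respectively. With absolute $q'$-summability one would obtain the Lions--Peetre space $(X,X_{-1})_{\theta,q'}$. Varying the sequence norm in this way is an established idea in interpolation theory \cite{GP,KKW,LL}.
\item Suppose that $-A$ has a bounded $\Hh^\infty$-calculus of angle less than $\pi/2$. If $X=\Ll^r$ with $1\le r<\infty$, Khintchine's inequality turns the averaged condition (c) into
\[
 \norm[\Big]{\Bigl(\sum_{n\ge0}\abs{2^{n/p}R(2^n,A)Bu_n}^2\Bigr)^{1/2}}_{\Ll^r}\lesssim\norm{(u_n)}_{\ell^q(U)} .
\]
If $X$ is a Hilbert space, it reduces to $(2^{n/p}\norm{R(2^n,A)B})_n\in\ell^s$ with $1/s=\max\{0,1/2-1/q\}$. For diagonal semigroups, $U=\C$ and $q=p$, criteria of this form are due to \cite{JPP}. On Banach spaces the norms $\norm{R(\lambda,A)B}$ do not suffice, see Example~\ref{ex:pde}.
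\end{enumerate}
\end{remark}

The implications (a)$\Rightarrow$(c)$\Rightarrow$(b) use neither analyticity nor $\Mq$, and (b) does not mention the semigroup. Admissibility can therefore be transferred between systems.

\begin{corollary}\label{cor:transfer}
Let $A$ and $\tilde A$ generate exponentially stable semigroups on $X$ and $\tilde X$. Assume that the second semigroup is analytic and satisfies $\Mq$. Let $S\in\LL(X,\tilde X)$ extend to an operator in $\LL(X_{-1},\tilde X_{-1})$. If $B$ is $\Ll^{p,q}$-admissible for $A$, then $SB$ is $\Ll^{p,q}$-admissible for $\tilde A$.
\end{corollary}

\begin{proof}
If the operators $B_n$ satisfy \eqref{eq:K} for $B$, then the operators $SB_n$ satisfy it for $SB$.
\end{proof}

Note that $S$ need not intertwine the semigroups. For boundary control systems we obtain a test that does not require solving any differential equation.

\begin{corollary}\label{cor:bcs}
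Let $(\mathfrak A,\mathfrak B)$ be a boundary control system whose semigroup is exponentially stable and analytic and satisfies $\Mq$. Its control operator is $\Ll^{p,q}$-admissible if and only if $\mathfrak B$ has right inverses $E_n\in\LL(U,\DD(\mathfrak A))$, $n\ge0$, such that
\[
 \norm[\Big]{\sum_{n\ge0}2^{-n/p'}\mathfrak AE_nu_n}_X+\norm[\Big]{\sum_{n\ge0}2^{n/p}E_nu_n}_X\lesssim\norm{(u_n)}_{\ell^q(U)}
\]
for all finitely supported sequences $(u_n)$ in $U$.
\end{corollary}

\begin{proof}
Given such $E_n$, put $B_n=\mathfrak AE_n$. By \eqref{eq:bcs} we have $B-B_n=-AE_n$, so the displayed estimate is \eqref{eq:K}.

Conversely, let $B$ be admissible, and let $E$ be as in Section~\ref{sec:bcs}. Then
\[
 E_n\coloneqq R(2^n,A)B=E+R(2^n,A)(\mathfrak A-2^n)E
\]
is a bounded right inverse of $\mathfrak B$, and $\mathfrak AE_n=2^nE_n$ by \eqref{eq:bcs}. Both sums thus equal the sum in Theorem~\ref{thm:main}(c).
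\end{proof}

\section{Examples with boundary control on $\mathbf L^{\boldsymbol r}$ spaces}\label{sec:pde}

Let $\Omega\subset\R^d$ be a bounded domain with $\mathrm C^\infty$ boundary. Write $\nu$ for the inner unit normal and $\rho$ for the distance to $\partial\Omega$. Let $1<r<\infty$, $X=\Ll^r(\Omega)$ and $U=\Ll^r(\partial\Omega)$. We assume the following:
\begin{enumerate}[label=(E\arabic*)]
\item $A$ generates an exponentially stable analytic semigroup on $X$, and $-A$ has a bounded $\Hh^\infty$-calculus of angle less than $\pi/2$.
\item $\DD(A')$ is a closed subspace of $\Ww^{2m,r'}(\Omega)$ for some integer $m\ge1$.
\end{enumerate}
Then $X_{-1}$ is the dual of $\DD(A')$. Given an integer $0\le j<2m$ and coefficients $c_\alpha\in\Ll^\infty(\partial\Omega)$, define $B\in\LL(U,X_{-1})$ by
\[
 \langle Bu,y\rangle=\int_{\partial\Omega}u\,\Gamma y,\qquad
 \Gamma y=\sum_{\abs\alpha\le j}c_\alpha\,(\partial^\alpha y)|_{\partial\Omega},\qquad y\in\DD(A').
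\]
For sharpness we also use a non-degeneracy condition:
\begin{enumerate}[label=(E\arabic*),start=3]
\item The function $\sum_{\abs\alpha=j}c_\alpha\nu^\alpha$ is not zero almost everywhere, and $\DD(A')$ contains every $y\in\mathrm C^\infty(\overline\Omega)$ that equals $\rho^j$ near $\partial\Omega$.
\end{enumerate}

\begin{theorem}\label{thm:pde}
Assume \textup{(E1)} and \textup{(E2)}, and define $p$ by
\[
 \frac1{p'}=\frac{j+1/r'}{2m}.
\]
Then $B$ is $\Ll^{p,q}$-admissible for $1\le q\le r$. If \textup{(E3)} holds too, then $B$ is not $\Ll^{p,q}$-admissible for any $q>r$. In that case, for $1<s<\infty$, the operator $B$ is $\Ll^s$-admissible if and only if $s>p$ or $s=p\le r$.
\end{theorem}

\begin{proof}
Choose $h_0\le1$ so small that $\rho$ is smooth on $\{\rho\le2h_0\}$ and $\rho(\xi+h\nu(\xi))=h$ for $\xi\in\partial\Omega$ and $0\le h\le 2h_0$. Put $h_n=2^{-n/(2m)}h_0$. Then
\[
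 h_n^{-j-1/r'}\simeq2^{n\theta},\qquad h_n^{2m-j-1/r'}\simeq2^{-n/p}.
\]

\emph{Admissibility.} For $\xi\in\partial\Omega$, let $V_n(\xi)$ be the ball with centre $\xi+h_n\nu(\xi)$ and radius $h_n/2$. Let $W_n(\xi)$ be the convex hull of $V_n(\xi)\cup V_{n+1}(\xi)$. The sets $W_n(\xi)$ are all similar to each other, and $W_n(\xi)$ lies in the layer
\[
 \Omega_n=\{x\in\Omega:h_{n+1}/2\le\rho(x)\le3h_n/2\}.
\]
These layers have bounded overlap.

Let $P_{n,\xi}$ be the orthogonal projection in $\Ll^2(V_n(\xi))$ onto the polynomials of degree less than $2m$, extended to $\Ll^1(V_n(\xi))$. We approximate $\Gamma$ by
\[
 (C_ny)(\xi)\coloneqq\sum_{\abs\alpha\le j}c_\alpha(\xi)\,(\partial^\alpha P_{n,\xi}y)(\xi).
\]
Scaling gives the first estimate below. The second follows from the first and the higher-order Poincar\'e inequality on $W_n(\xi)$, because $C_{n+1}-C_n$ annihilates polynomials of degree less than $2m$:
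\begin{align*}
 \abs{(C_ny)(\xi)}^{r'}&\lesssim h_n^{-jr'-d}\int_{V_n(\xi)}\abs y^{r'},\\
 \abs{((C_{n+1}-C_n)y)(\xi)}^{r'}&\lesssim h_n^{(2m-j)r'-d}\int_{W_n(\xi)}\abs{\nabla^{2m}y}^{r'}.
\end{align*}
For fixed $x$, the set of $\xi$ with $x\in W_n(\xi)$ has surface measure $\lesssim h_n^{d-1}$. Integrating over $\partial\Omega$, we get
\begin{equation}\label{eq:layers}
\begin{aligned}
 \norm{C_ny}_{\Ll^{r'}(\partial\Omega)}&\lesssim2^{n\theta}\norm y_{\Ll^{r'}(\Omega_n)},\\
 \norm{(C_{n+1}-C_n)y}_{\Ll^{r'}(\partial\Omega)}&\lesssim2^{-n/p}\norm{\nabla^{2m}y}_{\Ll^{r'}(\Omega_n)} .
\end{aligned}
\end{equation}
In particular, $(C_n)$ converges in $\LL(\Ww^{2m,r'}(\Omega),\Ll^{r'}(\partial\Omega))$. By Taylor's formula the limit agrees with $\Gamma$ on $\mathrm C^\infty(\overline\Omega)$, and hence everywhere. Therefore
\[
 2^{n/p}\norm{(\Gamma-C_n)y}_{\Ll^{r'}(\partial\Omega)}\lesssim\sum_{k\ge n}2^{-(k-n)/p}\norm{\nabla^{2m}y}_{\Ll^{r'}(\Omega_k)} .
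\]
Together with \eqref{eq:layers}, Young's inequality and the bounded overlap, this yields
\[
 \sum_{n\ge0}\norm{2^{-n\theta}C_ny}^{r'}_{\Ll^{r'}(\partial\Omega)}\lesssim\norm y_{\Ll^{r'}}^{r'},\qquad
 \sum_{n\ge0}\norm{2^{n/p}(\Gamma-C_n)y}^{r'}_{\Ll^{r'}(\partial\Omega)}\lesssim\norm y_{\Ww^{2m,r'}}^{r'} .
\]
By duality, the operators $B_n=C_n'$ satisfy \eqref{eq:K} for $q=r$, and thus for all $q\le r$. Theorem~\ref{thm:main} gives admissibility.

\emph{Sharpness.} Assume (E3). Choose $\eta\in\mathrm C_{\mathrm c}^\infty([0,1))$ with $\eta(\tau)=\tau^j$ near $0$, and set $y_n=h_n^{-1/r'}\eta(\rho/h_n)\in\DD(A')$. Then
\[
 \Gamma y_n=j!\,h_n^{-j-1/r'}\sum_{\abs\alpha=j}c_\alpha\nu^\alpha .
\]
So there is $u\in U$ with $\langle Bu,y_n\rangle=2^{n\theta}$ for all $n$. Furthermore,
\[
 \abs{y_n}+2^{-n}\sum_{\abs\alpha\le2m}\abs{\partial^\alpha y_n}\lesssim h_n^{-1/r'}\mathbf 1_{\{\rho<h_n\}} .
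\]
A finite geometric sum is comparable to its largest term, and $\{\rho<h_n\}$ has measure $\lesssim h_n$. Hence, for all choices of signs,
\[
 \norm[\Big]{\sum_{n<N}\eps_ny_n}_{\Ll^{r'}}^{r'}+\norm[\Big]{\sum_{n<N}\eps_n2^{-n}y_n}_{\Ww^{2m,r'}}^{r'}
 \lesssim\int_\Omega\sum_{n<N}h_n^{-1}\mathbf 1_{\{\rho<h_n\}}\lesssim N .
\]
If $B$ is $\Ll^{p,q}$-admissible, choose $B_n$ as in \eqref{eq:K}. Then
\begin{align*}
 N=\sum_{n<N}2^{-n\theta}\langle Bu,y_n\rangle
 &=\E\Bigl\langle\sum_{n<N}\eps_n2^{-n\theta}B_nu,\sum_{n<N}\eps_ny_n\Bigr\rangle\\
 &\quad+\E\Bigl\langle\sum_{n<N}\eps_n2^{n/p}(B-B_n)u,\sum_{n<N}\eps_n2^{-n}y_n\Bigr\rangle
 \lesssim N^{1/q+1/r'} .
\end{align*}
Letting $N\to\infty$ shows that $q\le r$.

The last assertion follows from $\Ll^{p,p}=\Ll^p$ and from the embeddings $\Ll^s(0,1)\hookrightarrow\Ll^{p,1}(0,1)$ for $s>p$ and $\Ll^{p,q}(0,1)\hookrightarrow\Ll^s(0,1)$ for $s<p$.
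\end{proof}

\begin{example}\label{ex:pde}
After a shift, the generators of the following three systems satisfy (E1) and (E2), see \cite{DDHPV}. Green's formula identifies $\Gamma$ up to sign, and (E3) is immediate.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llccl}
Equation & Boundary conditions & $\Gamma y$ & Critical $p$ & $\Ll^p$-admissible\\\hline
$\dot x=\Delta x$ & $\partial_\nu x=u$ & $y$ & $2r/(r+1)$ & for all $r$\\
$\dot x=\Delta x$ & $x=u$ & $\partial_\nu y$ & $2r$ & for no $r$\\
$\dot x=-\Delta^2x$ & $x=0,\ \partial_\nu x=u$ & $\Delta y$ & $4r/(r+1)$ & exactly for $r\ge3$
\end{tabular}
\end{center}
The first line is known from \cite[Proposition~2.4]{HK07}. The second extends the computation for $d=1$ and $r=2$ in \cite[Section~3.1]{PS}. In the third line the admissible critical exponents satisfy $p\ge3$, outside the range $p\le\min\{2,r\}$.

In all three cases $\norm{R(\lambda,A)B}\simeq\lambda^{-1/p}$ for $\lambda\ge1$. The upper bound follows from Lemma~\ref{lem:nec}. The lower bound follows from $2^{n\theta}=\langle R(\lambda,A)Bu,(\lambda-A')y_n\rangle$ with $2^n\simeq\lambda$. Now form the direct sum of the second system with $r=3/2$ and the third with $r=3$. Its generator has two control operators with $\norm{R(\lambda,A)B}\simeq\lambda^{-1/3}$, and exactly one of them is $\Ll^3$-admissible. Thus the order of magnitude of $\norm{R(\lambda,A)B}$ cannot replace condition (c) of Theorem~\ref{thm:main}.
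\end{example}

\section{Analytic semigroups without the multiplier condition}

\subsection{Necessity of the condition}

Recall that a set $\mathcal T\subset\LL(X)$ is \emph{R-bounded} if $\E\norm{\sum_n\eps_nS_nx_n}\lesssim\E\norm{\sum_n\eps_nx_n}$ for all finite families $S_n\in\mathcal T$ and $x_n\in X$.

\begin{proposition}\label{prop:necessary}
Let $T$ be exponentially stable and analytic, and assume that
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\{T(t),Q(t):t>0\}$ is R-bounded;
\item $\norm{A^{-1}x}\simeq\norm{A_0^{-1}x}$ on $X$, where $A_0$ generates an exponentially stable analytic semigroup and $-A_0$ has a bounded $\Hh^\infty$-calculus of angle less than $\pi/2$.
\end{enumerate}
Both assumptions hold if $X$ is a Hilbert space. Fix $p$ and $q$. If \eqref{eq:K} implies $\Ll^{p,q}$-admissibility for $A$, for every Banach space $U$ and every $B\in\LL(U,X_{-1})$, then $A$ satisfies $\Mq$.
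\end{proposition}

\begin{proof}
On a Hilbert space, bounded sets of operators are R-bounded, and (ii) holds with $A_0=-(AA^*)^{1/2}$.

The functions $G\colon(0,\infty)\to X$ with $[G]_q<\infty$ form a Banach space in which convergence implies pointwise convergence. By the closed graph theorem, it suffices to fix such a $G$ and prove $[QG]_q<\infty$.

Let $U$ be the $\ell^1$ space over the index set $(0,\infty)\times[1/2,1]$, with unit vectors $e_{t,\sigma}$, and set
\[
 Be_{t,\sigma}=t^{-\theta}Q(\sigma t)G(t).
\]
Then $A^{-1}Be_{t,\sigma}=\sigma t^{1/p}T(\sigma t)G(t)$ is uniformly bounded, so $B\in\LL(U,X_{-1})$. Let $P_k$ be the projection of $U$ onto the coordinates with $2^k<t\le2^{k+1}$. We claim that, uniformly in $j\in\Z$,
\begin{align*}
 \E\norm[\Big]{\sum_{n\ge0}\eps_n2^{-n\theta}BP_{j-n}u_n}_X&\lesssim2^{-j\theta}\norm{(u_n)}_{\ell^q(U)},\\
 \E\norm[\Big]{\sum_{n\ge0}\eps_n2^{n/p}BP_{j-n}u_n}_{X_{-1}}&\lesssim2^{j/p}\norm{(u_n)}_{\ell^q(U)}.
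\end{align*}
By convexity in each $u_n$, it is enough to consider $u_n=a_ne_{t_n,\sigma_n}$ with $2^j<2^nt_n\le2^{j+1}$. By (i), the two left-hand sides are then bounded by $2^{-j\theta}$ and $2^{j/p}$, respectively, times a constant multiple of $\E\norm{\sum_n\eps_na_nG(t_n)}$. The points $t_n$ form two lacunary sets, so this average is at most $2[G]_q\norm{(a_n)}_{\ell^q}$. The claim follows.

Sum the first estimate over $j\ge0$ and the second over $j<0$. This shows that the operators $B_n=\sum_{k\ge-n}BP_k\in\LL(U,X)$ satisfy the averaged version of \eqref{eq:K}. By Theorem~\ref{thm:main} for $A_0$, the operator $B$ satisfies condition (b) itself. By hypothesis, $B$ is then $\Ll^{p,q}$-admissible for $A$.

Finally, let $F$ be lacunary and $a_t\in\C$. On each interval $(t/4,t/2)$, $t\in F$, choose a step function $\sigma(s)$ with values in $[1/2,1]$ and put
\[
 u(s)=4a_tt^{-1/p}\sigma(s)^{-1}e_{t,\sigma(s)} .
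\]
Let $u=0$ elsewhere. By \eqref{eq:test}, $\norm u_{p,q}\lesssim\norm{(a_t)}_{\ell^q}$. On $(t/4,t/2)$ we have $T(s)Bu(s)=4a_tAT(s+\sigma(s)t)G(t)$. If $\sigma(s)$ tends uniformly to $1-s/t$, then $\Phi u$ tends to $\sum_ta_tQ(t)G(t)$. Hence $[QG]_q<\infty$.
\end{proof}

\subsection{Rotations of the generator}

Without $\Mq$ one can still keep the exponent fixed, provided that the direction of time is allowed to vary.

\begin{theorem}\label{thm:sector}
Let $0<\omega\le\pi/2$. Assume that $T$ is analytic on $S_\omega$, and bounded and exponentially decaying on every smaller sector. For $B\in\LL(U,X_{-1})$ the following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $B$ is $\Ll^{p,q}$-admissible for $\e^{\I\varphi}A$ whenever $\abs\varphi<\omega$.
\item The functions $G_\psi(t)=t^{-1/p}R(\e^{\I\psi}/t,A)B$ satisfy $[G_\psi]_q<\infty$ whenever $\abs\psi<\pi/2+\omega$.
\end{enumerate}
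\end{theorem}

\begin{proof}
Assume (a). Given $\psi$, choose $\abs\varphi<\omega$ with $\abs{\psi+\varphi}<\pi/2$. Since $R(\lambda,A)=\e^{\I\varphi}R(\e^{\I\varphi}\lambda,\e^{\I\varphi}A)$, Lemma~\ref{lem:nec} gives $[G_\psi]_q<\infty$.

Assume (b). Given $\varphi$, choose $\psi$ with $\pi/2+\abs\varphi<\psi<\pi/2+\omega$. Represent $T(\e^{\I\varphi}t)$ by the Cauchy integral over $\partial S_\psi$ and substitute $\lambda=\e^{\pm\I\psi}/(\sigma t)$. This gives
\[
 t^\theta T(\e^{\I\varphi}t)B=\sum_\pm\frac{\pm\e^{\pm\I\psi}}{2\pi\I}\int_0^\infty\exp\bigl(\e^{\I(\varphi\pm\psi)}/\sigma\bigr)\,\sigma^{-1-\theta}\,G_{\pm\psi}(\sigma t)\dd\sigma .
\]
The scalar weights are integrable because $\cos(\varphi\pm\psi)<0$. Now apply \eqref{eq:mix} and Lemma~\ref{lem:suf}.
\end{proof}

The generators $\e^{\I\varphi}A$ all have the same spaces $X_\alpha$. We now show that they need not have the same admissible input elements. Conditional bases were used for counterexamples on admissibility in \cite{JZ,ZJS,Haak}. We combine them with Jordan blocks, which produce the sensitivity to rotations.

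\begin{theorem}\label{thm:counter}
Let $1<p<\infty$. There are a Hilbert space $X$, a generator $A$ on $X$ and $b\in X_{-1}$ with the following properties. The semigroup is analytic on $S_{\pi/2}$, and bounded and exponentially decaying on every smaller sector. For $\abs\varphi<\pi/2$, the element $b$ is $\Ll^p$-admissible for $\e^{\I\varphi}A$ if and only if $\varphi=0$.
\end{theorem}

\begin{proof}
\emph{Step 1: a conditional basis.} Choose $\alpha\in(0,1)$ with $(1+\alpha)/2>1/p$. On $\C^N$ consider the Hilbert norm
\[
 \abs a_*^2=c_\alpha\int_{-\pi}^\pi\abs[\Big]{\sum_{n=1}^Na_n\e^{\I n\xi}}^2\abs\xi^{-\alpha}\dd\xi ,
\]
where $c_\alpha$ is chosen so that the unit vectors have norm one. By Babenko's theorem \cite{Bab}, the Fourier partial sum operators are uniformly bounded on $\Ll^2((-\pi,\pi),\abs\xi^{-\alpha}\dd\xi)$. So the projections onto the first $k$ coordinates are bounded for $\abs\cdot_*$ by a constant $\kappa\ge1$ independent of $k$ and $N$.

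Let $\gamma_N$ and $\delta_N$ be the norms of the identity from $\ell^p_N$ to $(\C^N,\abs\cdot_*)$ and to $\ell^2_N$, respectively. Taking $a=(1,\dots,1)$ and integrating over $\abs\xi\le1/N$ gives $\gamma_N\gtrsim N^{(1+\alpha)/2-1/p}$. Since $\delta_N=N^{\max\{0,1/2-1/p\}}$, we have
\begin{equation}\label{eq:gamma}
 \delta_N/\gamma_N\to0\qquad(N\to\infty).
\end{equation}

\emph{Step 2: finite-dimensional systems.} Fix $m\ge1$, and let $f_0,\dots,f_m$ be the standard basis of $\C^{m+1}$. Define $Jf_j=f_{j+1}$ for $j<m$ and $Jf_m=0$, and put $D=I-J/m$. The parameters $N$ and $L\ge2$ will be chosen in Step~3, depending on $m$. Let $\mathcal X_m=(\C^{m+1})^N$ with the Hilbert norm
\[
 \norm x^2=\sum_{n=1}^N\sum_{j<m}\abs{x_{n,j}}^2+\abs{(x_{n,m})_{n=1}^N}_*^2 .
\]
Define
\[
 A_mx=(-L^nDx_n)_{n=1}^N,\qquad b_m=(L^{n/p'}f_0)_{n=1}^N .
\]
The projection $\Pi_k$ onto the first $k$ blocks has norm at most $\kappa$. On a single block the norm is Euclidean.

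Let $\abs{\arg z}\le\omega<\pi/2$, $c=\frac12\cos\omega$ and $m\ge1/c$. Then $\norm{\e^{-zD}}\le\e^{-c\abs z}$ and $\norm{\e^{-zD}-I}\le2\abs z$. If $k$ is the number of indices $n\le N$ with $L^n\abs z\le1$, it follows that
\[
 \norm{\e^{zA_m}-\Pi_k}\le2\kappa\Bigl(\sum_{n\le k}2L^n\abs z+\sum_{k<n\le N}\e^{-cL^n\abs z}\Bigr).
\]
The right-hand side is bounded independently of $z$, $m$, $N$ and $L$. For $\abs z\ge1$ we have $k=0$, and it is at most a constant times $\e^{-c\abs z}$. The finitely many matrices $A_m$ with $m<1/c$ have negative spectrum. Hence, however the parameters are chosen, there are $C_\omega,c_\omega>0$ with
\begin{equation}\label{eq:uniform}
 \sup_m\norm{\e^{zA_m}}\le C_\omega\e^{-c_\omega\abs z},\qquad\abs{\arg z}\le\omega .
\end{equation}

\emph{Step 3: admissibility constants.} For $g\in\Ll^{p'}(0,\infty)$ define $\Lambda_g\colon\Ll^p(0,\infty)\to\C^N$ by
\[
 \Lambda_gu=\Bigl(\int_0^\infty L^{n/p'}g(L^ns)u(s)\dd s\Bigr)_{n=1}^N .
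\]
We claim that, for fixed $N$ and any norm $\abs\cdot$ on $\C^N$,
\begin{equation}\label{eq:limit}
 \lim_{L\to\infty}\ \sup_{\norm u_{\Ll^p}\le1}\abs{\Lambda_gu}=\norm g_{\Ll^{p'}}\sup_{\norm a_{\ell^p}\le1}\abs a ,
\end{equation}
uniformly for $g$ in compact subsets of $\Ll^{p'}$. If $g$ has compact support in $(0,\infty)$, its $N$ dilates have disjoint supports for large $L$. Then $\Lambda_g$ maps the unit ball of $\Ll^p$ onto the ball of radius $\norm g_{\Ll^{p'}}$ in $\ell^p_N$, which gives \eqref{eq:limit}. The claim follows by density, because $g\mapsto\Lambda_g$ is linear and bounded uniformly in $L$.

Let $K_m(\varphi)$ be the $\Ll^p$-admissibility constant of $b_m$ for $\e^{\I\varphi}A_m$. We have
\[
 \e^{-zD}f_0=\sum_{j=0}^mk_j(z)f_j,\qquad k_j(z)=\frac{(z/m)^j}{j!}\,\e^{-z}.
\]
Thus the $j$-th coordinates of the blocks of $\Phi u$ form the vector $\Lambda_{k_j(\e^{\I\varphi}\cdot)}u$. Moreover,
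\[
 \norm{k_m(\e^{\I\varphi}\,\cdot)}_{\Ll^{p'}}=(\cos\varphi)^{-m-1/p'}\norm{k_m}_{\Ll^{p'}} .
\]
Using \eqref{eq:gamma}, first choose $N$ such that $\delta_N\sum_{j<m}\norm{k_j}_{\Ll^{p'}}\le\gamma_N\norm{k_m}_{\Ll^{p'}}$. Using \eqref{eq:limit}, then choose $L$ such that
\[
 K_m(0)\le3\gamma_N\norm{k_m}_{\Ll^{p'}},\qquad
 K_m(\varphi)\ge\tfrac12(\cos\varphi)^{-m}\gamma_N\norm{k_m}_{\Ll^{p'}}
\]
for all $\abs\varphi\le\pi/2-1/m$. For these $\varphi$ we obtain $K_m(\varphi)/K_m(0)\ge\frac16(\cos\varphi)^{-m}$.

\emph{Step 4: the direct sum.} Let $X$ be the Hilbert direct sum of the spaces $\mathcal X_m$, and let $A=\bigoplus_mA_m$. By \eqref{eq:uniform}, the semigroup has the stated properties. Put
\[
 b=\bigl(m^{-2}K_m(0)^{-1}b_m\bigr)_{m\ge1}.
\]
Testing with $u(s)=\e^{-s}$ gives $\norm{R(1,A_m)b_m}\le K_m(0)$, so $b\in X_{-1}$. The element $b$ is $\Ll^p$-admissible for $A$, with constant at most $\sum_mm^{-2}$. If $0<\abs\varphi<\pi/2$, an admissibility constant for $\e^{\I\varphi}A$ would be at least $\frac16m^{-2}(\cos\varphi)^{-m}$ for all large $m$. This is impossible.
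\end{proof}

Consequently, no condition formulated only in terms of $B$ and the spaces $X_\alpha$ characterizes $\Ll^p$-admissibility for all exponentially stable analytic semigroups. This remains so for Hilbert state spaces, scalar inputs and $p=2$. Also, by Lemma~\ref{lem:nec}, the element $b$ satisfies conditions (b) and (c) of Theorem~\ref{thm:main}, with $q=p$, for every $\e^{\I\varphi}A$ with $\abs\varphi<\pi/2$. So neither condition implies admissibility if $\Mq$ is dropped.

\section{Range conditions and infinite-dimensional input spaces}

The right-hand side of \eqref{eq:PS} depends only on the range of $B$, whereas \eqref{eq:K} tests $B$ on sequences of inputs. We determine when the range is enough. Call $B$ \emph{uniformly weakly $\Ll^p$-admissible} if the input elements $Bu$, $\norm u_U\le1$, are $\Ll^p$-admissible with uniformly bounded constants. The implication (a)$\Rightarrow$(c) below is \cite[Theorem~5.2]{PS}.

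\begin{theorem}\label{thm:range}
Let $A$ generate an exponentially stable analytic semigroup on a Banach space $X$, and let $1<p<\infty$. The following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $A$ has the $p$-Weiss property.
\item There is a set $Z\subset X_{-1}$ such that, for every Banach space $U$, an operator $B\in\LL(U,X_{-1})$ is $\Ll^p$-admissible if and only if $B(U)\subset Z$.
\item For every Banach space $U$, each uniformly weakly $\Ll^p$-admissible $B\in\LL(U,X_{-1})$ is $\Ll^p$-admissible.
\end{enumerate}
If $A$ is unbounded and $X$ has cotype $s<p$, all three statements are false. In particular, they are false for $p>2$ whenever $A$ is unbounded and $X$ is a Hilbert space.
\end{theorem}

\begin{proof}
For (a)$\Rightarrow$(b), let $Z$ be the set of input elements satisfying \eqref{eq:weiss}, and use the uniform boundedness principle. If (b) holds, the case $U=\C$ shows that $Z$ contains every admissible input element. This gives (c).

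Assume (c). Let $Y$ be the space of $\Ll^p$-admissible input elements, normed by the admissibility constant. Since $\norm{R(1,A)b}_X\le\norm b_Y$, a Cauchy sequence in $Y$ converges in $X_{-1}$. Its input maps converge in $\LL(\Ll^p,X)$ to the input map of the limit, so $Y$ is complete. By H\"older's inequality, $X\hookrightarrow Y$ with
\begin{equation}\label{eq:Y}
 \norm x_Y\le\norm{T(\cdot)x}_{\Ll^{p'}((0,\infty),X)} .
\end{equation}
The inclusion $Y\to X_{-1}$ is uniformly weakly $\Ll^p$-admissible by definition. By (c), it is $\Ll^p$-admissible.

Now let $B\in\LL(U,X_{-1})$ satisfy \eqref{eq:weiss}. Theorem~\ref{thm:main} with $q=1$ gives $\norm{T(t)B}\lesssim t^{-\theta}$, and analyticity then gives $\norm{AT(t)B}\lesssim t^{-1-\theta}$. For $w\in\Ll^p((0,\infty),U)$ put $v(t)=tAT(2t)Bw(t)$. This function is strongly measurable in $X$, and hence in $Y$. By \eqref{eq:Y},
\[
 \norm{v(t)}_Y\lesssim t\,\norm{w(t)}_U\Bigl(\int_0^\infty(\tau+2t)^{-(1+\theta)p'}\dd\tau\Bigr)^{1/p'}\lesssim\norm{w(t)}_U .
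\]
Admissibility of the inclusion, applied to $v$, yields $\norm{\int_0^\infty tAT(3t)Bw(t)\dd t}_X\lesssim\norm w_{\Ll^p}$. After a dilation this reads
\[
 \norm[\Big]{\int_0^\infty tAT(t)Bw(t)\dd t}_X\lesssim\norm w_{\Ll^p}.
\]
Given $u\in\Ll^p((0,\infty),U)$, take $w(t)=t^{-1}\int_0^tu(\tau)\dd\tau$. Hardy's inequality gives $\norm w_{\Ll^p}\le p'\norm u_{\Ll^p}$. By Fubini's theorem in $X_{-1}$, the last integral equals $-\Phi u$. Here Fubini's theorem applies because $\norm{AT(t)B}_{\LL(U,X_{-1})}\lesssim t^{-\theta}\e^{-\delta t}$ for some $\delta>0$, while $\int_0^t\norm{u(\tau)}\dd\tau\le t^\theta\norm u_{\Ll^p}$. Hence $B$ is $\Ll^p$-admissible, which proves (a).

Finally, suppose that (a) holds and $X$ has cotype $s$. Inserting random signs in \eqref{eq:upper} gives
\[
 \Bigl(\sum_{t\in F}\norm{Q(t)x_t}^s\Bigr)^{1/s}\lesssim\Bigl(\sum_{t\in F}\norm{x_t}^p\Bigr)^{1/p}.
\]
If $A$ is unbounded, then $\limsup_{t\to0}\norm{Q(t)}\ge1/\e$ by a theorem of Hille \cite[Chapter~2, Theorem~5.3]{Pazy}. For every $N$ we can therefore find a lacunary set $F$ with $N$ elements and unit vectors $x_t$ with $\norm{Q(t)x_t}\ge1/3$. Then $N^{1/s}\lesssim N^{1/p}$ for all $N$, and so $p\le s$.
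\end{proof}

\end{document}
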